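# Curvature and the Evaluation Complexity of Derivative-Free Optimization on Riemannian Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubic regularization with finite differences finds an $\epsilon$-stationary point of a function with Lipschitz Hessian in $\mathcal O(\epsilon^{-3/2})$ iterations on every complete Riemannian manifold. This bound does not involve curvature. We ask whether any given manifold requires that much work, and we answer the question for surfaces. If the curvature is at least $-\kappa$, a deterministic derivative-free method needs only $\mathcal O(\epsilon^{-1}+\kappa^{1/6}\epsilon^{-4/3})$ function values. On hyperbolic planes the second term is optimal up to a logarithmic factor, even for randomized methods that receive all derivatives. It follows that $4/3$ is the largest complexity exponent of a complete surface. Nevertheless, among bounds that do not depend on the manifold, $\epsilon^{-3/2}$ is optimal in every dimension $n\ge2$.

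## 1 Introduction

This paper studies the number of evaluations needed to find an approximate stationary point of
$$
\min_{p\in\mathcal M}f(p),\tag{1}
$$
where $\mathcal M$ is a complete Riemannian surface and $f$ is a possibly nonconvex function with $L$-Lipschitz Hessian. We write $\Delta$ for a bound on the initial gap. A point $p$ is *$\epsilon$-stationary* if $\|\operatorname{grad}f(p)\|\le\epsilon$. It is *second-order $\epsilon$-stationary* if also $\lambda_{\min}(\operatorname{Hess}f(p))\ge-\sqrt{L\epsilon}$.

We first recall the Euclidean picture. The cubic regularization method of Nesterov and Polyak [19] takes $\mathcal O(\Delta\sqrt L\,\epsilon^{-3/2})$ iterations, and the exponent survives when derivatives are replaced by finite differences [7]. The bound is optimal if the dimension may grow as $\epsilon$ decreases [6].

In low dimension one can do better, as Vavasis [20] showed. Bubeck and Mikulincer [5] introduced methods that trap the gradient flow in shrinking regions. Hollender and Zampetakis [17] proved that the deterministic complexity on $\mathbb R^2$ is $\Theta(\epsilon^{-1})$ for functions with Lipschitz gradient. Trapping under higher-order smoothness is developed in [22], and second-order oracles on boxes are studied in [24]. In the other direction, gradient descent is optimal up to logarithms in every fixed dimension $n\ge6$ [23]. All of these results concern flat domains.

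**Related works on manifolds:** Riemannian cubic regularization was analyzed in [21] and [2], and higher-order versions in [13]. Louzeiro, Silva, Yuan and Zhang [18] gave an adaptive method that can be run on function values alone. With the exponential map, their $\mathcal O(\epsilon^{-3/2})$ bound is the same on all complete manifolds of a given dimension. To our knowledge, no better exponent was known under a Lipschitz Hessian for complete surfaces in general, or for the hyperbolic plane in particular.

Criscitiello and Boumal [10, Section 4] asked how far curvature ought to influence the complexity of optimization. For geodesically convex problems, negative curvature is now known to be harmful [15, 11, 12, 9]. We know of no corresponding lower bound for the nonconvex problem (1).

**Contributions:** The uniformity of the bound in [18] suggests a question. Does the true cost of derivative-free optimization also ignore the geometry, and does any single manifold require $\epsilon^{-3/2}$ evaluations? For surfaces, both answers are negative.

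1. If the curvature is at least $-\kappa$, then for small $\epsilon$ a second-order $\epsilon$-stationary point can be found with
$$
\mathcal O\left(\Delta^{2/3}L^{1/3}\epsilon^{-1}+\Delta L^{1/3}\kappa^{1/6}\epsilon^{-4/3}\right)\tag{2}
$$
function values (Theorem 1 and Corollary 1). No upper curvature bound or injectivity radius is assumed.

2. On the plane of constant curvature $-\kappa$, the second term of (2) is optimal in all four parameters, up to a power of $\log(L/(\kappa\epsilon))$ (Theorem 2). This is the main result. It shows that negative curvature makes the problem polynomially harder than on $\mathbb R^2$.

3. Every complete surface has first-order complexity $\mathcal O(\epsilon^{-4/3})$ (Corollary 2). If the curvature may depend on $\epsilon$, however, then $\Omega(\Delta\sqrt L\,\epsilon^{-3/2})$ evaluations are necessary, with no logarithmic loss (Corollary 4).

The method adapts the trapping idea of [5, 17]. The lower bound hides a narrow trench along an unpredictable path, as in [5]. Its new ingredient is a sequence of hidden terraces, which lets the trench descend indefinitely without becoming wider.

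Section 2 collects the geometric tools. Section 3 presents the method and Section 4 bounds its cost. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2 Preliminary

Surfaces are smooth, connected, complete and without boundary. We write $d$ for the distance, $K$ for the Gauss curvature, $B(p,r)$ for an open ball, and $S(p,r)=\{q:d(p,q)=r\}$. Parallel transport along $t\mapsto\exp_p(tv)$, $0\le t\le1$, is denoted by $\mathrm P_v$. The symbol $\nabla^k$ denotes the $k$-th covariant derivative, and tensors carry the operator norm. A set is *$h$-separated* if its distinct points are at distance at least $h$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

An algorithm knows $\mathcal M$, a starting point $p_0$, and the numbers $L,\Delta,\epsilon$. It may query and return arbitrary points of $\mathcal M$, and only queries are counted. In the upper bounds, a query returns the value of $f$. In the lower bounds, it returns the value and all derivatives.

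**Definition 1** ([2, Definition 2]). A twice differentiable function $f$ has *$L$-Lipschitz Hessian* if
$$
\|\mathrm P_v^{-1}\circ\operatorname{Hess}f(\exp_pv)\circ\mathrm P_v-\operatorname{Hess}f(p)\|\le L\|v\|\qquad\text{for all }(p,v)\in\mathrm T\mathcal M.
$$

A smooth function with $\|\nabla^3f\|\le L$ has this property.

**Lemma 1** ([2, Proposition 2]). *If $f$ has $L$-Lipschitz Hessian, then for all $(p,v)\in \mathrm T\mathcal M$,*
$$
\left|f(\exp_pv)-f(p)-\langle\operatorname{grad}f(p),v\rangle-\tfrac12\langle\operatorname{Hess}f(p)[v],v\rangle\right|\le\tfrac L6\|v\|^3,
$$
$$
\left\|\mathrm P_v^{-1}\operatorname{grad}f(\exp_pv)-\operatorname{grad}f(p)-\operatorname{Hess}f(p)[v]\right\|\le\tfrac L2\|v\|^2.
$$

The lower curvature bound enters the analysis of the method only through the next lemma. We set $0^{-1/2}=\infty$.

**Lemma 2.** *Suppose that $K\ge-\kappa$ with $\kappa\ge0$, and let $0<r\le\kappa^{-1/2}$ be finite.*

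*(i) An $h$-separated subset of $S(p,r)$ has at most $1+4\pi r/h$ points.*

*(ii) An $(r/8)$-separated subset of $\overline{B(p,r)}$ has at most $33^2$ points.*

*(iii) If $d(p,q)\le r$, there is a smooth function $\chi$ near $p$ such that $\chi\ge d(\cdot,q)^2$ with equality at $p$, $\|\operatorname{grad}\chi(p)\|\le2r$, and $\operatorname{Hess}\chi(p)\preceq3\,\mathrm{Id}$.*

*Proof.* Identify $\mathrm T_p\mathcal M$ isometrically with a tangent plane of the simply connected surface of curvature $-\kappa$. Denote the distance and exponential map of that surface by $\bar d$ and $\overline{\exp}$. Toponogov's hinge theorem [8, Theorem 2.2] states that
$$
d(\exp_pv,\exp_pv')\le\bar d(\overline{\exp}\,v,\overline{\exp}\,v')
$$
when $v$ and $v'$ generate minimizing geodesics. For $\|v\|,\|v'\|\le r$, the right side is at most $\sinh(1)\|v-v'\|\le2\|v-v'\|$. Hence an $h$-separated subset of $\overline{B(p,r)}$ lifts to an $(h/2)$-separated subset of $\mathrm T_p\mathcal M$. Comparing arc lengths gives (i), and comparing areas gives (ii).

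For (iii), let $v'$ generate a minimizing geodesic from $p$ to $q$. For small $v$, put $\chi(\exp_pv)=\bar d(\overline{\exp}\,v,\overline{\exp}\,v')^2$. The gradient of $\chi$ at $p$ has norm $2d(p,q)$. Its Hessian at $p$ has eigenvalues $2$ and $2t\coth t$, where $t=\sqrt\kappa\,d(p,q)\le1$ and $t\coth t$ is read as $1$ at $t=0$. Both eigenvalues are less than $3$. ∎

The last lemma is an immediate consequence of the Ricci identity. The asymmetry of third covariant derivatives that it exploits also plays a role in [16].

**Lemma 3.** *If $f$ has $L$-Lipschitz Hessian, then $|K(p)|\,\|\operatorname{grad}f(p)\|\le2L$ for all $p$.*

*Proof.* The Hessian is locally Lipschitz in coordinates. At almost every point it is therefore differentiable, satisfies $\|\nabla\operatorname{Hess}f\|\le L$, and obeys the Ricci identity
$$
(\nabla_{e_1}\operatorname{Hess}f)[e_2]-(\nabla_{e_2}\operatorname{Hess}f)[e_1]=\operatorname{Rm}(e_1,e_2)\operatorname{grad}f.
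$$
Here $e_1,e_2$ is an orthonormal basis and $\operatorname{Rm}$ is the curvature tensor. The left side has norm at most $2L$, and the right side has norm $|K|\,\|\operatorname{grad}f\|$. Continuity extends the inequality to all points. ∎

## 3 The Riemannian Trapping Method

The method uses finite-difference models of the kind studied in [18, Section 5]. It places them along circles, so that a single step can be much longer than the range of a single model.

Given $q\in\mathcal M$ and $h>0$, choose an orthonormal basis $e_1,e_2$ of $\mathrm T_q\mathcal M$ and put $\hat f=f\circ\exp_q$. Define a vector $g$ and a symmetric operator $H$ by
$$
g_i=\frac{\hat f(he_i)-\hat f(-he_i)}{2h},\qquad H_{ii}=\frac{\hat f(he_i)-2\hat f(0)+\hat f(-he_i)}{h^2},
$$
$$
H_{12}=\frac{\hat f(he_1+he_2)-\hat f(he_1)-\hat f(he_2)+\hat f(0)}{h^2}.
$$
Six function values thus determine the model
$$
m_{q,h}(v)=f(q)+\langle g,v\rangle+\tfrac12\langle Hv,v\rangle.\tag{3}
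$$

Let $\Gamma\subset\mathcal M$ be nonempty and compact, let $\phi$ be a known continuous function, and let $\eta>0$. The procedure $\operatorname{Scan}(\Gamma,\phi,\eta)$ sets $h=(\eta/(2L))^{1/3}$ and builds (3) at every point $q$ of a maximal $h$-separated subset of $\Gamma$. It then minimizes $m_{q,h}(v)+\phi(\exp_qv)$ over these $q$ and over all $v$ with $\|v\|\le h$ and $\exp_qv\in\Gamma$. It returns the resulting point $\exp_qv$ and evaluates $f$ there.

> **Algorithm 1: Derivative-free trapping on a surface**
>
> **Step 0.** Choose $R\ge\sqrt{\epsilon/L}$. Set $\delta=\epsilon/200$, $h_*=\sqrt{\delta/L}$, $\mu=2\delta/R$ and $p=p_0$. Evaluate $f(p)$.
>
> **Step 1.** If $S(p,R)$ is empty, go to Step 2. Otherwise let $y=\operatorname{Scan}(S(p,R),0,\delta R)$. If $f(y)\le f(p)-\delta R$, replace $p$ by $y$ and repeat Step 1.
>
> **Step 2.** Set $k=0$, $z_0=p$, $U_0=B(p,R)$ and $\phi_0=\mu\,d(\cdot,z_0)^2$.
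>
> **Step 2.1.** Put $r_k=2^{-k}R$. If $r_k\le h_*$, go to Step 3. Otherwise put $s=r_k/8$, choose a maximal $s$-separated set $\mathcal N_k\subset\overline{U_k}$, and let
> $$\Gamma_k=\overline{U_k}\cap\bigcup_{q\in\mathcal N_k}S(q,2s).$$
>
> **Step 2.2.** Let $z_{k+1}$ be whichever of $z_k$ and $\operatorname{Scan}(\Gamma_k,\phi_k,\mu s^2/2)$ has the smaller value of $f+\phi_k$. If $\Gamma_k$ is empty, take $z_{k+1}=z_k$.
>
> **Step 2.3.** Choose $q\in\mathcal N_k$ with $d(q,z_{k+1})\le s$, and set
> $$U_{k+1}=U_k\cap B(q,2s),\qquad\phi_{k+1}=\phi_k+\mu\,d(\cdot,z_{k+1})^2.$$
> Increase $k$ by one and go to Step 2.1.
>
> **Step 3.** Build (3) at $z_k$ with $h=h_*$. Let $v_*$ minimize $\|g+Hv\|$ over $\|v\|\le h_*$, and return $\exp_{z_k}v_*$.

**Remark 1.** Step 2 plays the role of the shrinking rectangles in [5, 17]. The accumulated squared distances are borrowed from the variational principle of Borwein and Preiss [4]. They absorb the errors of the scans and also yield the second-order guarantee.

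The analysis uses two assumptions.

**Assumption 1.** The function $f$ has $L$-Lipschitz Hessian, and $f(p_0)-\inf f\le\Delta$.

**Assumption 2.** The curvature satisfies $K\ge-\kappa$ for some $\kappa\ge0$.

**Lemma 4.** *Under Assumption 1, the model (3) satisfies, for $\|v\|\le h$,*
$$
|f(\exp_qv)-m_{q,h}(v)|\le Lh^3,\qquad\|\mathrm P_v^{-1}\operatorname{grad}f(\exp_qv)-g-Hv\|\le2Lh^2.\tag{4}
$$
*Consequently, the point $y=\operatorname{Scan}(\Gamma,\phi,\eta)$ satisfies $(f+\phi)(y)\le\min_\Gamma(f+\phi)+\eta$.*

*Proof.* The difference formulas are exact for quadratics. By Lemma 1, the errors in $g_i$, $H_{ii}$ and $H_{12}$ are at most $Lh^2/6$, $Lh/3$ and $(1+\sqrt2)Lh/3$, respectively. Hence
$$
\|g-\operatorname{grad}f(q)\|\le\tfrac14Lh^2,\qquad\|H-\operatorname{Hess}f(q)\|\le\tfrac76Lh.
$$
A second use of Lemma 1 gives (4), because $\frac16+\frac14+\frac7{12}=1$ and $\frac12+\frac14+\frac76<2$.

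By maximality and completeness, every point of $\Gamma$ equals $\exp_qv$ for one of the chosen centers $q$ and some $\|v\|\le h$. The scan therefore minimizes $f+\phi$ on $\Gamma$ to within $2Lh^3=\eta$. ∎

The next lemma shows that each $U_k$ is a trap for the function $F_k=f+\phi_k$.

**Lemma 5.** *Under Assumption 1, for every index $k$ reached in Step 2, the set $U_k$ is open and*
$$
z_k\in U_k\subset B(z_k,r_k),\qquad F_k>F_k(z_k)\ \text{ on }\partial U_k.\tag{5}
$$

*Proof.* When Step 1 ends, Lemma 4 gives $f>f(p)-2\delta R$ on $S(p,R)$. Since $\mu R^2=2\delta R$, this proves (5) for $k=0$.

Assume (5) for $k$. The point $z_{k+1}$ lies in $\overline{U_k}$ and satisfies $F_k(z_{k+1})\le F_k(z_k)$. It is therefore not on $\partial U_k$, so it belongs to $U_{k+1}$. Moreover,
$$
U_{k+1}\subset B(z_{k+1},3s)\subset B(z_{k+1},r_{k+1}).
$$

Let $y\in\partial U_{k+1}$, and note that $F_{k+1}(z_{k+1})=F_k(z_{k+1})$. If $y\in\partial U_k$, then
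$$
F_{k+1}(y)\ge F_k(y)>F_k(z_k)\ge F_{k+1}(z_{k+1}).
$$
Otherwise $y\in\overline{U_k}\cap S(q,2s)\subset\Gamma_k$, and $d(y,z_{k+1})\ge s$. Lemma 4 then gives
$$
F_{k+1}(y)\ge F_k(z_{k+1})-\tfrac12\mu s^2+\mu s^2>F_{k+1}(z_{k+1}).\qquad∎
$$

## 4 Worst-Case Evaluation Complexity Analysis

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\sqrt{\epsilon/L}\le R\le\kappa^{-1/2}$. Then Algorithm 1 returns a second-order $\epsilon$-stationary point after at most*
$$
C\left(1+\frac{\Delta}{\epsilon R}\right)\left(\frac{LR^2}{\epsilon}\right)^{1/3}
$$
*function evaluations.*

*Proof.* Put $M=(LR^2/\delta)^{1/3}\ge1$. A scan in Step 1 has $R/h=2^{1/3}M$, so it costs at most $CM$ evaluations by Lemma 2(i). Every such scan except the last lowers $f$ by at least $\delta R$. There are therefore at most $1+\Delta/(\delta R)$ of them.

By (5) and Lemma 2(ii), the set $\Gamma_k$ lies in at most $33^2$ circles of radius $r_k/4$. The spacing $h$ of the scan in Step 2.2 satisfies
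$$
\frac{r_k}{h}=\left(\frac{128LRr_k}{\delta}\right)^{1/3}=128^{1/3}\,2^{-k/3}M.
$$
This ratio is at least one, because $R\ge r_k>h_*$. By Lemma 2(i), the scan costs at most $C2^{-k/3}M$ evaluations. Summing over $k$ and adding the six evaluations of Step 3 proves the count.

Now let $k$ be the final index. By Lemma 5, the function $F_k$ attains its minimum over the compact set $\overline{U_k}$ at a point $z\in U_k$. The traps are nested, so $d(z,z_j)\le r_j$ for $0\le j\le k$. Let $\chi_j$ be the function given by Lemma 2(iii) that touches $d(\cdot,z_j)^2$ from above at $z$. Then $z$ is a local minimizer of $f+\mu\sum_{j=0}^k\chi_j$, and so
$$
\|\operatorname{grad}f(z)\|\le2\mu\sum_{j=0}^kr_j\le8\delta,\qquad\lambda_{\min}(\operatorname{Hess}f(z))\ge-3\mu(k+1).
$$
Since $r_k>h_*/2$, we have $k+1\le2^k\le2R/h_*$. Thus $3\mu(k+1)\le12\sqrt{L\delta}$.

Write $z=\exp_{z_k}v$ with $\|v\|\le h_*$, and let $p_*$ be the returned point. Two applications of (4) give
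$$
\|\operatorname{grad}f(p_*)\|\le\|g+Hv_*\|+2\delta\le\|g+Hv\|+2\delta\le12\delta\le\epsilon.
$$
Finally, $d(z,p_*)\le2h_*$, so
$$
\lambda_{\min}(\operatorname{Hess}f(p_*))\ge-14\sqrt{L\delta}\ge-\sqrt{L\epsilon}.\qquad∎
$$

Taking $R=\min\{\kappa^{-1/2},\Delta/\epsilon\}$ gives the bound announced in the introduction.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, that $\kappa\epsilon\le L$, and that $\epsilon^3\le L\Delta^2$. Then a second-order $\epsilon$-stationary point can be found within the bound (2). In particular, $C\Delta^{2/3}L^{1/3}\epsilon^{-1}$ function values suffice on every surface of nonnegative curvature.*

For first-order stationarity on a fixed surface, Assumption 2 can be dropped.

**Corollary 2.** *Fix a complete surface $\mathcal M$ and numbers $L,\Delta>0$. Under Assumption 1, an $\epsilon$-stationary point can be found with $\mathcal O(\epsilon^{-4/3})$ function values as $\epsilon\to0$. The implied constant depends only on $\mathcal M$, $L$ and $\Delta$.*

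*Proof.* If $K$ is bounded below, apply Corollary 1. Otherwise return any point at which $K\le-2L/\epsilon$. This requires no query, and the point is $\epsilon$-stationary by Lemma 3. ∎

## 5 Lower Bounds on Hyperbolic Planes

Let $\mathbb H_\kappa$ be the simply connected surface of constant curvature $-\kappa<0$. We realize $\mathbb H_1$ as $\mathbb R^2$ with metric $dx^2+e^{2x}dy^2$ and base point $o=(0,0)$. The vector fields
$$
E_1=\partial_x,\qquad E_2=e^{-x}\partial_y
$$
form an orthonormal frame with constant connection coefficients.

The hard function is a bowl in which a narrow trench descends while the surrounding ground rises. A trench of depth $a$ and width $w$ has third derivatives of order $a/w^3$, so a narrow trench must stay shallow. We therefore lower the ground around it at regular intervals, creating terraces. The terraces are wide, but the exponential growth of the plane makes them hard to find. A shallow groove at the entrance of each terrace prevents stationary points from forming there.

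### 5.1 A random function

Fix a smooth function $\theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $0<\theta'\le2$ on $(0,1)$. Put $\psi(t)=\theta(2-|t|)$. Then $\psi$ is smooth, equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing in $|t|$.

Let $J\ge1$ and $\nu\ge\nu_0$ be integers, where $\nu_0\ge10$ is a sufficiently large absolute constant. Set
$$
w=2^{-\nu},\qquad\ell=10\nu,\qquad x_j=j\ell.
$$

**The path.** Let $\mathcal I$ be the family of intervals $I=[s_I,s_I+r_I]$ with $r_I\in\{1,\frac12,\dots,w\}$ and $s_I\in r_I\mathbb Z$ that lie in one of the windows
$$
[x_j+2\nu,\;x_j+4\nu],\qquad1\le j\le J.
$$
Let $\xi=(\xi_I)_{I\in\mathcal I}$ be independent random variables, each uniform on $[-1,1]$. Define
$$
\sigma(x)=\frac1\nu\sum_{I\in\mathcal I}\xi_I\,r_I\,e^{-s_I}\,\theta\!\left(\frac{x-s_I}{r_I}\right),\qquad y_j=\sigma(x_j).
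$$
This is a smooth version of the unpredictable walks of [3, 14].

Each $x$ is interior to at most $\nu+1$ intervals of $\mathcal I$, and $e^{x-s_I}\le e$ for these intervals. Hence
$$
e^x|\sigma'(x)|\le6,\qquad e^x|\sigma^{(k)}(x)|\le Cw^{1-k}\quad(k=1,2,3).\tag{6}
$$
The function $\sigma$ vanishes for $x\le\ell$ and equals $y_j$ on $[x_j-8,x_j+2\nu]$. Integrating (6) from $x_j+2\nu$ gives
$$
|\sigma(x)-y_j|\le\tfrac14e^{-x_j}\qquad\text{for }x\ge x_j-8,\quad1\le j\le J+1.\tag{7}
$$
We use the transverse coordinates
$$
u=e^x\bigl(y-\sigma(x)\bigr),\qquad Y_j=e^{x_j}(y-y_j).
$$

**The depths.** Define
$$
\alpha(x)=1+2\int_{-\infty}^x\theta(t+5)\,\theta(x_{J+1}+1-t)\,dt,\qquad A_j(x)=2\ell\,\theta(x-x_j),\qquad a=\alpha-\sum_{j=1}^JA_j.
$$
Then $0\le\alpha'\le2$ everywhere, and $\alpha'=2$ on $[-4,x_{J+1}]$. On $[x_j,x_{j+1}]$, with $0\le j\le J$, we have
$$
2x+9\le\alpha\le2x+11,\qquad2(j-1)\ell\le\sum_iA_i\le2j\ell.
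$$
Also $1\le\alpha\le11$ for $x\le0$, and $\alpha$ increases by at most $2$ after $x_{J+1}$. It follows that
$$
1\le a\le4\ell+13,\qquad\alpha\le2x_{J+1}+13.\tag{8}
$$

**The groove.** Put
$$
\gamma(x)=\frac18\sum_{j=0}^J\psi\!\left(\frac{x-x_j}4\right),\qquad V(u)=\theta\!\left(\frac{7-\sqrt{u^2+w^2}}8\right).
$$
We have $0\le\gamma\le\frac18$, $|\gamma'|\le\frac1{16}$ and $\gamma\sigma'=0$. The function $V$ takes values in $[0,1]$, is nonincreasing in $|u|$, and vanishes for $|u|\ge7$. It also satisfies
$$
|V^{(k)}|\le Cw^{1-k}\quad(k=1,2,3),\qquad|V'(u)|\ge c\quad\text{for }w\le|u|\le6.\tag{9}
$$

**The bowl.** Let
$$
b=\log\bigl(e^{-x}+e^x(1+y^2)\bigr)=\log\bigl(2\cosh d(o,\cdot)\bigr).
$$
Then $\|\operatorname{grad}b\|\le1$ and $\operatorname{Hess}b=\mathrm{Id}-db\otimes db$, so the first three covariant derivatives of $b$ are bounded. Direct differentiation gives
$$
E_1b=1-\frac2{1+e^{2x}+e^{2x}y^2},\qquad y\,E_2b\ge0,\qquad|E_2b|\le e^{-x}.\tag{10}
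$$

The random function is the bowl minus the trench, the groove and the terraces:
$$
G=b-a(x)\,\psi(u/w)-\gamma(x)V(u)-\sum_{j=1}^JA_j(x)\,\psi(Y_j).\tag{11}
$$
The end of the trench is the set
$$
Z=\{x>x_{J+1},\ |u|\le2w\}.
$$

### 5.2 Smoothness and stationary points

**Proposition 1.** *There are absolute constants $c_1,C_1>0$ such that, for every $\xi$, the function $G$ is smooth and*

*(i) $G(o)-\inf G\le50J\nu$;*

*(ii) $\|\nabla^kG\|\le C_1\nu w^{-k}$ for $k=1,2,3$;*

*(iii) $\|\operatorname{grad}G\|\ge c_1$ outside $Z$.*

*Proof.* (i) We have $G(o)\le\log2$ and $G\ge\log2-\alpha-\frac18$. By (8), the gap is at most $2(J+1)\ell+14\le50J\nu$.

(ii) The connection coefficients are constant, so it suffices to bound iterated derivatives along $E_1$ and $E_2$. We have
$$
E_1u=u-e^x\sigma',\qquad E_2u=1.
$$
By (6), the derivatives of $u$ of order $k\in\{1,2,3\}$ are $\mathcal O(w^{1-k})$ on $\{|u|\le7\}$. The function $a$ and its first three derivatives are $\mathcal O(\ell)$. The trench and the groove therefore contribute $\mathcal O(\ell w^{-k})$.

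The $j$-th terrace vanishes for $x\le x_j$. Since $E_1Y_j=0$ and $E_2Y_j=e^{x_j-x}$, its derivatives of orders one to three are $\mathcal O(\ell e^{x_j-x})$ for $x\ge x_j$. These bounds sum over $j$ to $\mathcal O(\ell)$, independently of $J$.

(iii) Write $\Psi=\psi(u/w)$. By (7), if $x\ge x_j$ and $|u|\le2w$, then $|Y_j|<1$. Thus, for fixed $x$, every term subtracted in (11) is nondecreasing for $y\le\sigma(x)$ and nonincreasing for $y\ge\sigma(x)$. Using (10) and the fact that $\sigma=0$ for $x\le\ell$, we obtain
$$
\operatorname{sign}(u)\,E_2G\ge\frac aw|\psi'(u/w)|+\gamma\,|V'(u)|-e^{-\ell}.
$$
By (8) and (9), and for $\nu_0$ large, the right side is at least a positive absolute constant on each of the sets
$$
D_1=\{\tfrac14\le\Psi\le\tfrac34\},\qquad D_2=\bigcup_{j=0}^J\{|x-x_j|\le4,\ w\le|u|\le6\}.
$$

It remains to treat points outside $Z\cup D_1\cup D_2$. We use the vector field
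$$
X=E_1+(e^x\sigma'-u)E_2,
$$
which satisfies $Xx=1$ and $Xu=0$. For $x\le\ell$ we have $b=\log(e^x+e^{-x}(1+u^2))$, and hence
$$
Xb=\tanh\bigl(x-\tfrac12\log(1+u^2)\bigr).\tag{12}
$$
Every remaining point falls under one of three cases.

*Case 1: $x\le-4$ and $|u|\le6$.* Here $\|X\|\le7$ and the terraces vanish. By (12),
$$
XG=Xb-\alpha'\Psi-\gamma'V\le-0.99+\tfrac1{16}.
$$

*Case 2: $|u|>2w$, and either $x\ge4$ or $|u|\ge6$.* By (10), $E_1b\ge0.9$. If $A_j'(x)\psi(Y_j)\ne0$, then $x_j<x<x_j+1$ and $|u|=e^{x-x_j}|Y_j|<6$, so the point would lie in $D_2$. These products therefore vanish. Since $\gamma\sigma'=0$ and $uV'(u)\le0$,
$$
E_1G=E_1b-\gamma'V-\gamma\,uV'(u)\ge0.9-\tfrac1{16}.
$$

*Case 3: $|u|\le2w$ and $-4\le x\le x_{J+1}$.* Again $\|X\|\le7$. Here $\alpha'=2$, and $\psi(Y_j)=1$ near the point whenever $x\ge x_j$. Hence
$$
XG=Xb-2\Psi-(1-\Psi)\sum_jA_j'-\gamma'V.
$$
Use (12) for $x\le\ell$ and (10) for $x\ge\ell$. They show that $Xb\le1.01$ throughout this case, and that $Xb\ge0.99$ if $x\ge4$.

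If $\Psi>\frac34$, then $XG\le1.01-1.5+\frac1{16}<-0.4$. If $\Psi<\frac14$, then $|u|\ge w$. Because the point is outside $D_2$, we then have $x>4$ and $A_j'(x)=0$ for all $j$. Thus $XG\ge0.99-0.5-\frac1{16}>0.4$.

In all three cases $\|\operatorname{grad}G\|\ge0.4/7$. ∎

### 5.3 The cost of reaching the end of the trench

The next proof resamples the path after a given time. It is a form of Aaronson's relational adversary argument [1].

**Proposition 2.** *Suppose that a deterministic algorithm makes at most $N-1$ queries to $G$ and returns a point of $Z$ with probability at least $1/2$ over $\xi$. Then $N\ge cJ2^\nu/\nu$.*

*Proof.* Count the output as a final query. After padding, we may call the queries $q_1,\dots,q_N$. For $1\le j\le J+1$, define the boxes
$$
\Omega_j=\{x\ge x_j-8,\ |y-y_j|\le8e^{8-x_j}\}.
$$
By (7), $\Omega_{j+1}\subset\Omega_j$.

For $1\le j\le J$, a *cut of stage $j$* is a number $t\in w\mathbb Z\cap[x_j+2\nu,x_j+3\nu)$. Each stage has $\nu2^\nu$ cuts. For such a cut, define the closed set
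$$
\Sigma_t=\{x\ge t,\ |u|\le2w\}\cup\Omega_{j+1},
$$
which contains $Z$. By (7), the box $\Omega_{j+1}$ contains the supports of all terraces with index greater than $j$. It also contains the part of the support of the groove that lies in $\{x\ge t\}$. Therefore
$$
G=b-2\ell\sum_{i=1}^j\psi(Y_i)\qquad\text{on }\{x\ge t\}\setminus\Sigma_t.\tag{13}
$$

*Resampling.* Fix a cut $t$ of stage $j$. Form $\tilde\xi$ from $\xi$ by independently resampling all $\xi_I$ with $s_I\ge t$, and mark the resulting objects with a tilde. Then $\tilde\sigma=\sigma$ on $(-\infty,t]$. In particular, $\tilde G=G$ on $\{x<t\}$, and $\tilde y_i=y_i$ for $i\le j$. Together with (13), this shows that $G$ and $\tilde G$ agree on the open complement of $\Sigma_t\cup\tilde\Sigma_t$.

The runs on $G$ and $\tilde G$ thus make the same queries up to and including the first query in $\Sigma_t\cup\tilde\Sigma_t$. Such a query exists with probability at least $1/2$, because $Z\subset\Sigma_t$. The pair $(\xi,\tilde\xi)$ is exchangeable, so this query is as likely to lie in $\tilde\Sigma_t$ as in $\Sigma_t$. Hence
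$$
\mathbb P\bigl(q_i\in\tilde\Sigma_t\text{ for some }i\bigr)\ge\tfrac14,\tag{14}
$$
where the $q_i$ are the queries of the run on $G$.

To bound this probability from above, condition on $\xi$. The points $q_i$ are then fixed, while the resampled variables remain independent and uniform. We use the following fact: if an affine function of these variables has a coefficient of size at least $\lambda$, then it lies in $[-\eta,\eta]$ with probability at most $\eta/\lambda$.

*Hitting the resampled trench.* Fix a point $(x,y)$ with $\rho=x-t\ge0$. If $I\in\mathcal I$ and $I\subset[t,x]$, then the coefficient of $\tilde\xi_I$ in $\tilde u$ has size $r_Ie^{x-s_I}/\nu$. Note that $[t,t+2]$ lies in the window of stage $j$. For $2w\le\rho\le2$, there is such an interval with $r_I\ge\rho/4$. For $\rho>2$, there is one with $r_I=1$ and $s_I\le t+1$. The probability that $|\tilde u|\le2w$ is therefore at most
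$$
\omega(\rho)=\begin{cases}1,&0\le\rho<2w,\\ 8\nu w/\rho,&2w\le\rho\le2,\\ 2\nu w\,e^{1-\rho},&\rho>2.\end{cases}
$$
Set $\omega(\rho)=0$ for $\rho<0$. Summing a harmonic and a geometric series gives
$$
\sum_{t\in w\mathbb Z}\omega(x-t)\le C\nu^2\qquad\text{for every }x.\tag{15}
$$

*Hitting the resampled box.* Take the unit interval $I\in\mathcal I$ with $t\le s_I<t+1$. The coefficient of $\tilde\xi_I$ in $\tilde y_{j+1}$ is at least $e^{-t-1}/\nu$, and $x_{j+1}-t\ge7\nu$. So a fixed point lies in $\tilde\Omega_{j+1}$ with probability at most
$$
\beta=8e^9\nu e^{-7\nu}.
$$
Likewise, $\tilde\Omega_{j+1}$ meets $\Omega_{j+1}$ with probability at most $2\beta\le\frac18$. When these two boxes are disjoint, we have $\tilde\Omega_{j+1}\subset\Omega_j\setminus\Omega_{j+1}$, because $\tilde\Omega_j=\Omega_j$.

*Summation.* Let $N_j$ be the number of queries in $\Omega_j\setminus\Omega_{j+1}$. These sets are disjoint, so $\sum_jN_j\le N$. Inserting the two estimates in (14) gives
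$$
\frac18\le\mathbb E\sum_{i=1}^N\omega\bigl(x(q_i)-t\bigr)+\beta\,\mathbb EN_j.
$$
Sum over all cuts of all stages and use (15). The result is
$$
\frac{J\nu2^\nu}8\le N\left(C\nu^2+\beta\nu2^\nu\right)\le CN\nu^2.\qquad∎
$$

### 5.4 The lower bound and its consequences

**Theorem 2.** *There are absolute constants $c_0>0$ and $C_0\ge3$ with the following property. Suppose that*
$$
\Lambda:=\frac L{\kappa\epsilon}\ge C_0,\qquad D:=\frac{\Delta\sqrt\kappa}\epsilon\ge C_0\log\Lambda.
$$
*Consider a randomized algorithm on $\mathbb H_\kappa$ that makes at most $Q$ queries. Suppose that, for every smooth $f$ satisfying Assumption 1, it returns an $\epsilon$-stationary point with probability at least $1/2$. Then*
$$
Q\ge c_0\,\frac{\Delta L^{1/3}\kappa^{1/6}\epsilon^{-4/3}}{(\log\Lambda)^{7/3}}.
$$

*Proof.* The plane $\mathbb H_\kappa$ is obtained from $\mathbb H_1$ by multiplying lengths by $\kappa^{-1/2}$. By homogeneity we may take $p_0=o$. Let $\nu$ be the largest integer with $\nu8^\nu\le c_1\Lambda/(2C_1)$, and put
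$$
J=\left\lfloor\frac{c_1D}{100\nu}\right\rfloor,\qquad f=\frac{2\epsilon}{c_1\sqrt\kappa}\,G.
$$
For $C_0$ large, we have $\nu_0\le\nu\le C\log\Lambda$ and $2^\nu\ge c(\Lambda/\nu)^{1/3}$. By enlarging $C_0$, we can also make $J$ exceed any prescribed absolute constant.

In the metric of $\mathbb H_\kappa$, Proposition 1 gives
$$
f(o)-\inf f\le\frac{100\,\epsilon J\nu}{c_1\sqrt\kappa}\le\Delta,\qquad\|\nabla^3f\|\le\frac{2C_1}{c_1}\,\epsilon\kappa\,\nu8^\nu\le L,
$$
and $\|\operatorname{grad}f\|\ge2\epsilon$ outside $Z$. For every $\xi$, the algorithm therefore returns a point of $Z$ with probability at least $1/2$.

By Fubini's theorem, some fixed value of the random seed succeeds with probability at least $1/2$ over $\xi$. Proposition 2 gives $Q+1\ge cJ2^\nu/\nu$, and the right side is at least $2$ when $C_0$ is large. Hence
$$
Q\ge cD\Lambda^{1/3}\nu^{-7/3}.
$$
Finally, $D\Lambda^{1/3}=\Delta L^{1/3}\kappa^{1/6}\epsilon^{-4/3}$. ∎

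In the range of Theorem 2, Algorithm 1 with $R=\kappa^{-1/2}$ uses at most $CD\Lambda^{1/3}$ function values. On hyperbolic planes, then, exact derivatives and randomization together save at most a factor of order $(\log\Lambda)^{7/3}$.

The exponent $4/3$ does not require constant curvature, or even curvature that is negative everywhere.

**Corollary 3.** *Let $\mathcal M$ be the universal cover of a closed orientable surface of genus at least two, carrying an arbitrary smooth metric. Fix $L,\Delta>0$. As $\epsilon\to0$, the deterministic and randomized complexities of finding an $\epsilon$-stationary point on $\mathcal M$ are both*
$$
\mathcal O(\epsilon^{-4/3})\qquad\text{and}\qquad\Omega\bigl(\epsilon^{-4/3}\log^{-7/3}(1/\epsilon)\bigr).
$$
*The same bounds hold for second-order $\epsilon$-stationary points.*

*Proof.* The curvature is bounded, so Corollary 1 gives the upper bound.

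The closed surface also carries a metric of curvature $-1$, whose lift identifies $\mathcal M$ with $\mathbb H_1$ as a smooth manifold. By compactness, the two lifted metrics are uniformly equivalent. For the same reason, the difference of their connections is bounded, and so is its covariant derivative. Proposition 1 therefore holds in the given metric, with $c_1$ and $C_1$ depending on that metric. Proposition 2 does not depend on the metric. The proof of Theorem 2 now applies with $\kappa=1$. ∎

Finally, we let the curvature depend on the accuracy.

**Corollary 4.** *Let $n\ge2$ and $\epsilon^3\le cL\Delta^2$. There is a complete $n$-dimensional manifold on which every randomized algorithm needs at least $c\Delta\sqrt L\,\epsilon^{-3/2}$ queries to find an $\epsilon$-stationary point with probability at least $1/2$ for all $f$ satisfying Assumption 1.*

*Proof.* Take $\kappa=L/(C_0\epsilon)$. Then $\Lambda=C_0$ and $D=C_0^{-1/2}\Delta\sqrt L\,\epsilon^{-3/2}$, so Theorem 2 proves the claim for $n=2$.

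For $n>2$, extend the functions to $\mathbb H_\kappa\times\mathbb R^{n-2}$ so that they do not depend on the second factor. This preserves the gap, the gradient norm and the bound on $\nabla^3f$. Each query on the product can be answered with one query on $\mathbb H_\kappa$. ∎

**Remark 2.** Corollary 4 shows that the exponent in the curvature-free bounds of [2, 18] cannot be lowered in any dimension $n\ge2$. The hardest curvature is also within a constant factor of a trivial one. By Lemma 3, every point of $\mathbb H_\kappa$ is $\epsilon$-stationary as soon as $\kappa\ge2L/\epsilon$.

## 6 Conclusion

For functions with Lipschitz Hessian, the cost of finding a stationary point on a surface depends on the geometry. The exponent is at most $1$ under nonnegative curvature. It is at most $4/3$ on every fixed complete surface, and the hyperbolic plane attains $4/3$. The exponent $3/2$ of cubic regularization is the worst case over all surfaces, although no single surface attains it.

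Several questions remain open. The upper and lower bounds differ by a factor $(\log\Lambda)^{7/3}$, and we do not know the exact logarithmic order. Unlike the method of [18], Algorithm 1 needs to know $L$, and we have not bounded the cost of its auxiliary geometric computations. Finally, scanning a sphere in dimension three already costs more than cubic regularization, so the present argument does not determine the exponent of three-dimensional hyperbolic space.

## References

[1] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, 35:804–824, 2006.

[2] N. Agarwal, N. Boumal, B. Bullins, and C. Cartis. Adaptive regularization with cubics on manifolds. *Mathematical Programming*, 188:85–134, 2021.

[3] I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 26:1198–1211, 1998.

[4] J. M. Borwein and D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Transactions of the American Mathematical Society*, 303:517–527, 1987.

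[5] S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization. *SIAM Journal on Optimization*, 22:66–86, 2012.

[8] J. Cheeger and D. G. Ebin. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

[9] C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.

[10] C. Criscitiello and N. Boumal. Efficiently escaping saddle points on manifolds. arXiv:1906.04321.

[11] C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. arXiv:2111.13263.

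[12] C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. arXiv:2306.02959.

[13] D. H. Gutman and G. Lobo. An invitation to higher-order Riemannian optimization: Optimal and implementable methods. arXiv:2601.22126.

[14] O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Annals of Probability*, 26:1212–1231, 1998.

[15] L. Hamilton and A. Moitra. No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657.

[16] H. Hirai, H. Nieuwboer, and M. Walter. Interior-point methods on manifolds: Theory and applications. arXiv:2303.04771.

[17] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.

[18] M. S. Louzeiro, G. N. Silva, J. Yuan, and D. Zhang. An adaptive cubic regularization quasi-Newton method on Riemannian manifolds. arXiv:2402.12464.

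[19] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.

[20] S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3:60–80, 1993.

[21] J. Zhang and S. Zhang. A cubic regularized Newton's method over Riemannian manifolds. arXiv:1805.05565.

[22] H. Zhou, M. Sugiyama, and T. Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791.

[23] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[24] Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.44190.
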